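\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Exact regularity and convergence rates for the marginal density of bilinear time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

Let $(X_t)_{t\in\mathbb Z}$ be the stationary solution of the bilinear equation of order $p$,
\begin{equation}\label{bil}
X_t=\xi_t\Big(a+\sum_{j=1}^p a_jX_{t-j}\Big)+b+\sum_{j=1}^p b_jX_{t-j}\;,
\end{equation}
where the $\xi_t$ are i.i.d.\ with a smooth density, for instance Gaussian. The factor of $\xi_t$ is called the volatility. This family (see \cite{GS}) contains the LARCH$(p)$ processes and is a standard example of weak dependence. Estimators of the density $f$ of $X_0$ come with bounds of the form
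\begin{equation}\label{rate}
\|\hat f_n(x)-f(x)\|_2=O\big(n^{-\rho/(2\rho+1)}\big)\;,
\end{equation}
where $\rho$ is the H\"older regularity of $f$. Ragache \& Wintenberger \cite{RW} study such bounds for weakly dependent sequences, and adaptive versions are given in \cite{GW,BK}. In these theorems $\rho$ is a hypothesis. For the model (\ref{bil}), however, it is determined by the coefficients and the noise. We ask for its value.

Two cases are understood. If the volatility stays away from zero, as it does for squared ARCH processes, conditioning on the past shows that $f$ is as regular as the density of the noise. Bounds on the joint densities in this situation are due to Doukhan, Madre \& Rosenbaum \cite{DMR} and Doukhan \& Wintenberger \cite[Proposition 5.1]{DW}. The same transfer of regularity is asserted for bilinear models in \cite[\S3.1]{RW} with no restriction on the volatility. With Gaussian noise, though, the volatility changes sign. The second case is $p=1$, whose stationary law was studied by Wang, An \& Tong \cite{WAT} (see also \cite{CP}). There $X_t$ is, up to a translation, a product of two independent variables, and the resulting pole of $f$ is classical. We know of no result giving the regularity of $f$ for general $p$.

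We determine it at every point, for every order and all nondegenerate coefficients satisfying the usual contraction condition. The local H\"older exponent is an integer or $+\infty$. It is given by linear algebra on the coefficients and does not depend on the smooth noise density (Theorem~\ref{th1}). For almost every model of order $p$, the regularity of $f$ is exactly $p-1$, and its worst point is read from a B\'ezout identity (Theorem~\ref{th2}). There are also milder singular points, and they can be dense: we give a Gaussian model of order three whose density is $C^\infty$ on no interval (Theorem~\ref{th3}). Finally we obtain the exact exponent of the Mean Integrated Square Error (MISE) of kernel estimators (Theorem~\ref{th4}). For almost every model of order $p$, the best MISE is $n^{-1+1/(2p)+o(1)}$.

The singularities come from identities of the form
\begin{equation}\label{prod}
X_0-v=\sum_{k\in T}J_k\,(\xi_{-k}-e_k^*)\,\sigma_k\;,
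\end{equation}
where $T$ is finite, $v,J_k,e_k^*$ are constants and $\sigma_k$ is the volatility at time $-k$. We split the characteristic function of $X_0$ according to the set of times at which the volatility is small. If this set carries no identity (\ref{prod}), integration by parts removes the term. The other terms are bounded by power counting, an idea of Weinberg \cite{We} used for time series by Fox \& Taqqu \cite{FT}. The main difficulty is the lower bound, because several identities may share the same $v$ and their oscillatory contributions might cancel. We build a partition of unity for which every contribution is nonnegative up to a smaller error.

Section~\ref{sec2} gives the assumptions and the theorems. Examples and limits of the results are discussed in Section~\ref{sec3}. Section~\ref{sec4} states four lemmas and contains all the proofs.

\section{Main results}\label{sec2}

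\subsection{The bilinear model}

Put $A(z)=\sum_{j=1}^pa_jz^j$ and $B(z)=\sum_{j=1}^pb_jz^j$. We work under three assumptions.
\begin{itemize}
\item[] [H1]: The density $q$ of $\xi_0$ is positive and belongs to the Schwartz class.
\item[] [H2]: $\lambda:=\E|\xi_0|\sum_j|a_j|+\sum_j|b_j|<1$.
\item[] [H3]: $A\neq0$ and $a(1-B(1))+bA(1)\neq0$.
\end{itemize}
Under [H2], equation (\ref{bil}) has a unique stationary integrable solution with $X_t$ a function of $(\xi_s)_{s\le t}$ (see \cite{DW}). Let $X^*$ be the solution obtained when $(\xi_s)_{s\le0}$ is replaced by an independent copy. By induction on $t\geq 0$,
\begin{equation}\label{coup}
\E|X_t-X_t^*|\le C\lambda^{t/p}\;.
\end{equation}
Assumption [H3] only excludes linear autoregressions and the constant solution $X_t=b/(1-B(1))$.

\subsection{Notations and definitions}

For a real sequence $x=(x_k)_{k\ge0}$, define the affine forms
$$
\sigma_k=a+\sum_{j=1}^pa_jx_{k+j}\;,\qquad y_k=x_k-b-\sum_{j=1}^pb_jx_{k+j}\;.
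$$
Inside probabilities and expectations they are evaluated at $x_k=X_{-k}$, so that $y_k=\xi_{-k}\sigma_k$. For a finite set $T\subset\mathbb N=\{0,1,\dots\}$, the \emph{forms of $T$} are the $y_k$ and $\sigma_k$ with $k\in T$. Let $F_T$ be the set of their common zeros. When $F_T\ne\emptyset$, put
$$
r(T)=\operatorname{codim}F_T-|T|\;.
$$
Thus $r(T)=|T|$ if the forms of $T$ are independent.

\begin{definition}
The set $T$ is \emph{closed} if $F_T\neq\emptyset$ and no $\sigma_k$ with $k\notin T$ vanishes identically on $F_T$. It \emph{forces} $v\in\R$ if there are real numbers $J_k,e_k^*$ such that, identically in $x$,
\begin{equation}\label{force}
x_0-v=\sum_{k\in T}J_k\,(y_k-e_k^*\sigma_k)\;.
\end{equation}
\end{definition}

Identity (\ref{force}) implies (\ref{prod}). It says that the innovations $\xi_{-k}=e_k^*$, $k\in T$, bring the process to $v$ whatever happens at the other times.

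\begin{definition}
With $\min\emptyset=\infty$, set
$$
\kappa(v)=\min\{r(T):\ T\text{ is closed and forces }v\}\;,\qquad \kappa_*=\min_{v\in\R}\kappa(v)\;.
$$
\end{definition}

We write $\mathcal C_\rho$ for the H\"older class of regularity $\rho$. A \emph{kernel of order $m$} is a compactly supported Lipschitz function $K$ with $\int K=1$ and $\int x^jK(x)\,dx=0$ for $1\le j<m$. With $K_h=h^{-1}K(\cdot/h)$, the kernel estimator is
$$
\hat f_{n,h}(x)=\frac1n\sum_{t=1}^nK_h(x-X_t)\;.
$$

\subsection{Results}

Assumptions [H1]--[H3] are in force throughout.

\begin{theorem}[Local regularity]\label{th1}
We have $\kappa\ge1$, and the set $\{\kappa\le m\}$ is finite for each integer $m$. The variable $X_0$ has a density $f\in\mathbb L^2(\R)$, continuous on $\{\kappa\ge2\}$. For every $v\in\R$:
\begin{itemize}
\item[(i)] if $0<\rho<\kappa(v)-1$, then $f$ is $\mathcal C_\rho$ in a neighbourhood of $v$;
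\item[(ii)] if $\kappa(v)=1$, then $f$ is unbounded near $v$; if $2\le\kappa(v)<\infty$, then $f$ is not $\kappa(v)-1$ times differentiable at $v$.
\end{itemize}
More precisely, let $\kappa(v)<\infty$ and let $\chi$ be a smooth real function, equal to $1$ near $v$, with small enough support. Then for some $c>0$, as $u\to+\infty$,
\begin{equation}\label{main}
c\,u^{-\kappa(v)}\le\re\E\big[\chi(X_0)e^{iu(X_0-v)}\big]\le\big|\E\big[\chi(X_0)e^{iuX_0}\big]\big|\le u^{-\kappa(v)+o(1)}\;.
\end{equation}
\end{theorem}

\begin{theorem}[Generic models]\label{th2}
For Lebesgue almost all coefficients of order $p$ satisfying [H2], we have $\kappa_*=p$. This minimum is attained only at
$$
v_*=bJ(1)+aG(1)\;,
$$
where $J,G$ are the polynomials of degree less than $p$ such that $(1-B)J-AG=1$.
\end{theorem}

\begin{theorem}[Dense singularities]\label{th3}
Let $\xi_0$ be standard Gaussian and
\begin{equation}\label{ex}
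X_t=\frac{\xi_t}{25}\,(1+5X_{t-1}-X_{t-2}-2X_{t-3})+\frac15\,(3+2X_{t-2}-X_{t-3})\;.
\end{equation}
For each $m\ge2$, the point $v_m=\frac45+\frac25\tan(m\arctan\frac12)$ satisfies $\kappa(v_m)\le m+3$. Consequently $f$ is $C^\infty$ on no open interval. The last conclusion also holds for almost all coefficients of order three near those of (\ref{ex}).
\end{theorem}

\begin{theorem}[Convergence rates]\label{th4}\
\begin{itemize}
\item[(i)] If $0<\rho<\kappa(x)-1$ and $K$ has order larger than $\rho$, the bandwidth can be chosen so that (\ref{rate}) holds at $x$.
\item[(ii)] If $\kappa(v)<\infty$, then for every kernel and every neighbourhood $U$ of $v$ there is $c>0$ such that $\sup_U|\E\hat f_{n,h}-f|\ge ch^{\kappa(v)-1}$ for small $h$.
\item[(iii)] If $\kappa_*<\infty$ and $K$ has order at least $\kappa_*$, then
$$
\inf_{h>0}\ \E\int(\hat f_{n,h}-f)^2=n^{-1+1/(2\kappa_*)+o(1)}\;.
$$
\end{itemize}
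\end{theorem}

\noindent{\bf Remarks.}
\begin{itemize}
\item Theorem~\ref{th1} has no genericity assumption. It shows that the singular support of $f$ is the closure of $\{\kappa<\infty\}$. Neither this set nor the exponents depend on $q$.
\item For every $m$, the density in Theorem~\ref{th3} is $C^m$ outside a finite set. These finite sets become dense as $m$ grows.
\item The exponent in Theorem~\ref{th4}(iii) is the one found by Watson \& Leadbetter \cite{WL} for i.i.d.\ data whose characteristic function decays like $|u|^{-\kappa_*}$. What is new is the identification of this decay.
\end{itemize}

\section{Models, applications and extensions}\label{sec3}

\subsection{Examples}

\noindent{\bf First order and LARCH models.} If $p=1$, the set $\{0\}$ is closed and forces $b-ab_1/a_1$. If $B=0$, it is closed and forces $b$. In both cases $\kappa_*=1$, and we recover the pole of a product.

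\medskip\noindent{\bf Second order models.} For almost all coefficients, $f$ is continuous, and it is differentiable except at $v_*$. Here (\ref{prod}) is a sum of two products. One may compare with $Z_1Z_2+Z_3Z_4$ for independent standard Gaussian variables, which has a Laplace density.

\medskip\noindent{\bf Smooth models.} Put $J=\sum J_kz^k$ and $G=\sum e_k^*J_kz^k$. The linear part of (\ref{force}) reads $(1-B)J-AG=1$, and $\deg G\le\deg J$. This is impossible if $A$ and $1-B$ have a common complex zero, or if $\deg B>\deg A$. In these cases $f$ is $C^\infty$, although the volatility changes sign. For instance, adding any small nonzero term $b_2X_{t-2}$ to a first order model turns an unbounded density into a smooth one.

\subsection{Density estimators and bias}

The theorems of \cite{RW} assume that the bias is $O(h^\rho)$ uniformly on compact sets. For almost every model of order $p$ and kernels of order $p$, this holds when $0<\rho<p-1$. It fails for every kernel when $\rho>p-1$, however smooth the noise is. The application to bilinear models in \cite[\S3.1]{RW} therefore needs an additional assumption, even when all the coefficients are positive. For $p=1,2,3$, the best MISE is generically $n^{-1/2}$, $n^{-3/4}$ and $n^{-5/6}$, up to factors $n^{o(1)}$.

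\subsection{Limits of the results}

Theorem~\ref{th4} concerns kernel estimators and is not a minimax bound over procedures that fit the model. We do not identify the factor $u^{o(1)}$ in (\ref{main}). Models of infinite order are not covered: the proofs use the finite range of the forms and the rationality of $A/(1-B)$.

\section{Proof of the Theorems}\label{sec4}

Intervals of indices are intervals of integers, and $|\cdot|$ is the maximum norm on vectors. For a finite set $T$, put $N_T=\max T+p+1$ (with $N_\emptyset=p$) and $T^c=[0,N_T)\setminus T$. The forms of $T$ involve only $x_0,\dots,x_{N_T-1}$.

Fix $N$ and the past $\omega=(x_l)_{l\ge N}$. Then $y_0,\dots,y_{N-1}$ are coordinates on $\R^N$, obtained from $x_0,\dots,x_{N-1}$ by a unit triangular change of variables. Write $A/(1-B)=\sum_j\beta_jz^j$, with $\beta_j=0$ for $j\le0$. In these coordinates the linear part of $\sigma_k$ is $\sum_{l<N}\beta_{l-k}y_l$. Hence the linear parts of the forms of $T\subset[0,N)$ have rank $|T|+r_N(T)$, where
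$$
r_N(T)=\operatorname{rank}\,(\beta_{l-k})_{k\in T,\ l\in[0,N)\setminus T}\;.
$$
If $F_T\neq\emptyset$ and $N\ge N_T$, then $r_N(T)=r(T)$.

We often condition on $\omega$ and on $\xi_{-k}=e_k$ for $k\in T$. The equations $y_k=e_k\sigma_k$ are triangular. So $x_0$ and all the $\sigma_k$ become affine functions of $y'=(y_k)_{k\in[0,N)\setminus T}$, with slopes polynomial in $e$ and independent of $\omega$. Where the $\sigma_k$ below are nonzero, the conditional density of $y'$ is
\begin{equation}\label{dens}
\prod_{k\in[0,N)\setminus T}\bar q(y_k,\sigma_k)\;,\qquad \bar q(y,s)=|s|^{-1}q(y/s)\;.
\end{equation}

\begin{lemma}[Ranks]\label{l1}
There is an integer $L$, depending only on the coefficients, such that the following holds whenever $\emptyset\ne T\subset[0,N)$ and $F_T\ne\emptyset$.
\begin{itemize}
\item[(i)] $r(T)\ge1$ and $r_N(T)\ge|T|/L-1$.
\item[(ii)] Let $T'\ne\emptyset$ satisfy $N_{T'}\le N$ and $T\cap[0,N_{T'})=T'$. Then $r(T')\le r_N(T)$, and $T'$ forces any value that $T$ forces. If no $\sigma_k$ with $k\in[0,N)\setminus T$ vanishes identically on $F_T$, then $T'$ is closed.
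\end{itemize}
\end{lemma}

\begin{lemma}[Small volatilities]\label{l2}
Let $T\neq\emptyset$ be finite, and let $m\geq1$ be an integer such that $r(S)\ge m$ for every closed $S\supset T$. Then, as $\delta\to0$,
$$
\PP\Big(\max_{k\in T}|\sigma_k|\le\delta\Big)\le\delta^{m-o(1)}\;.
$$
This remains true if finitely many innovations are given other bounded densities with finite moments of all orders.
\end{lemma}

In particular $\PP(|\sigma_0|\le\delta)\le\delta^{1-o(1)}$. So the volatility is almost surely nonzero, and by (\ref{dens}) the finite dimensional laws of $X$ are absolutely continuous.

Now let $u\to+\infty$. A quantity is \emph{negligible} if it is $O(u^{-j})$ for all $j$. As $\xi_0$ has all moments, we can fix $R=R(u)\ge\log u$ such that $R=u^{o(1)}$ and $\PP(|\xi_0|>R)$ is negligible. Let $\theta(s)=e^{-s^2}$. Let $\psi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$.

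Suppose that $u^{-1+\epsilon}\le\Delta\le1$ for some fixed $\epsilon>0$. A \emph{weight of scale $\Delta$} is a smooth function $W$ of a fixed finite number of the $\sigma_k$, possibly depending on $u$, whose derivatives of each order $j\ge0$ are uniformly $O(\Delta^{-j})$. It is a \emph{$T$-weight} if, in addition, it vanishes whenever $|\sigma_k|\le\Delta$ for some $k\in T^c$. Both properties persist when the scale is decreased. For $v\in\R$ and a fixed smooth $\chi$, bounded together with each derivative, put
$$
I(W)=\E\big[W\chi(X_0)e^{iu(X_0-v)}\big]\;.
$$

\begin{lemma}[Upper bounds]\label{l3}\
\begin{itemize}
\item[(i)] If $T$ forces no value and $W$ is a $T$-weight, then $I(W)$ is negligible.
\item[(ii)] Suppose that $\kappa\ge m$ on $\supp\chi$, with $m\geq1$ an integer. For every weight $W$ and every $\eta>0$, we have $|I(W)|\le C\|W\|_\infty u^{-m+\eta}$ up to a negligible term.
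\end{itemize}
\end{lemma}

\begin{lemma}[Positivity]\label{l4}
Suppose that $F_T\neq\emptyset$, that $T$ forces $v$, that $\kappa=\kappa(v)<\infty$, and that $\chi=1$ near $v$. Let $\Psi\ge0$ be a $T$-weight of scale $\Delta$. Let $u^{-1}\le\delta_k\le\delta\le u^{-\epsilon}\Delta$ for $k\in T$, with $\epsilon>0$ fixed. Then
$$
I\Big(\Psi\prod_{k\in T}\theta(\sigma_k/\delta_k)\Big)=\mathcal M_u+O\big(u^{o(1)}\delta^{\kappa+1}/\Delta\big)\qquad\text{with }\mathcal M_u\ge0\;.
$$
Suppose moreover that $T$ is closed, $r(T)=\kappa$, all $\delta_k$ equal $\delta$, and $\Psi=\prod_{k\in T^c}(1-\psi(\sigma_k/\Delta))$ for a small enough constant $\Delta$. Then $\mathcal M_u\ge cu^{-\kappa}$ for some $c>0$ and large $u$.
\end{lemma}

We use the following partition of unity. Fix an integer $M$. Label the indices $0,1,2,\dots$ in turn as small or large, and stop as soon as $M$ indices are small or $p$ consecutive indices are large. At most $pM$ indices are labelled. An outcome is determined by its set $T$ of small indices. Let $T^\circ$ be its set of large indices, so that $T^\circ=T^c$ when $|T|<M$. If the numbers $w_{k,T}$ depend on $T$ only through $T\cap[0,k)$, summing over this finite binary tree gives
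\begin{equation}\label{tree}
1=\sum_T\ \prod_{k\in T}w_{k,T}\prod_{k\in T^\circ}(1-w_{k,T})\;.
\end{equation}

\subsection*{Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{l1}]
(i) Since $A\ne0$, some $\beta_j$ with $j\le p$ is nonzero. The row $k=\max T$ then shows that $r(T)\ge1$.

Let $\mathcal G\subset\mathbb N$ be the additive monoid generated by $\{j:\beta_j\ne0\}$, and let $\nu$ be its greatest common divisor. Write $A/(1-B)=P/Q$ in lowest terms with $Q(0)=1$. By uniqueness of this representation, $P$ and $Q$ are polynomials in $z^\nu$. Their degrees are at most $p$, and $Q(1)\ne0$ because $Q$ divides $1-B$. From $QA=P(1-B)$ and [H3] we get, for every $k$,
$$
\sum_j(Q_j\sigma_{k+j}-P_jy_{k+j})=Q(1)\Big(a+\frac{bA(1)}{1-B(1)}\Big)\neq0\;.
$$
As $F_T\ne\emptyset$, the set $T$ contains no translate of $\nu\mathbb N\cap[0,p]$. Since $\mathcal G$ contains all large multiples of $\nu$, there is $L$ such that $T$ contains no translate of $\mathcal G\cap[0,L)$.

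Let $k\in T$ and choose $g\in\mathcal G\cap[0,L)$ with $k+g\notin T$. Writing $g$ as a sum of generators, we find $k'\in T$ and $l\notin T$ in the window $[k,k+L)$ with $\beta_{l-k'}\ne0$. Cover $T$ from left to right by disjoint windows of this kind. At least $|T|/L-1$ of them lie in $[0,N)$. Their pairs $(k',l)$ define a triangular submatrix with nonzero diagonal.

(ii) The forms of $T'$ and those of $T\setminus T'$ involve disjoint sets of variables $x_l$. Thus $r_N(T)=r(T')+r_N(T\setminus T')\ge r(T')$. For the same reason, the part of the sum (\ref{force}) indexed by $T\setminus T'$ is constant. It vanishes on $F_T$, so it is zero. Finally let $k\notin T'$. If $k<N_{T'}$, then $\sigma_k$ is not identically zero on $F_T\subset F_{T'}$ by assumption. If $k\ge N_{T'}$, then $\sigma_k$ is a nonconstant function of variables that are free on $F_{T'}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l2}]
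Take $N$ so large that every set with at most $L(m+1)$ elements misses $p$ consecutive integers of $(\max T,N)$. Fix $\epsilon>0$ and, in this proof only, let $R=\delta^{-\epsilon}$. By Markov's inequality, outside an event of probability $O(\delta^m)$ we have $|\xi_{-k}|\le R$ and $|\sigma_k|\le\delta^{-m}$ for all $k<N$. Split what remains of our event into $O(\log^N(1/\delta))$ cells according to the values of
$$
t_k=\min\{2^j\delta:\ j\ge0,\ 2^j\delta\ge|\sigma_k|\}\;,\qquad k<N\;.
$$
Fix a nonempty cell and put $S_t=\{k<N:t_k\le t\}$. Note that $S_\delta\supset T$.

Condition on $\omega$ and on the innovations indexed by $S_\delta$. On the cell, the density (\ref{dens}) of $(y_k)_{k\notin S_\delta}$ is at most $C\prod_{k\notin S_\delta}t_k^{-1}$. In a point of the cell, replace the $y_k$ with $k\in S_\delta$ by arbitrary values in $[-\delta,\delta]$. This moves each $\sigma_l$ by $O(R\delta)$, so the new point lies in
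$$
\Pi=\{y\in\R^N:\ |y_k|,|\sigma_k|\le CRt_k\text{ for all }k<N\}\;.
$$
The conditional probability of the cell is therefore at most $C\operatorname{vol}(\Pi)/\prod_kt_k$.

Order the indices so that $t_{(1)}\le\dots\le t_{(N)}$. Let $\varrho_j$ be the value of $r_N$ on the first $j$ of them, so that $\varrho_0=\varrho_N=0$. Extract a basis from the linear parts of the forms, in this order. The $j$th index contributes $1+\varrho_j-\varrho_{j-1}$ elements. Computing the volume in this basis, we bound the probability of the cell by
\begin{equation}\label{count}
CR^N\prod_{j=1}^Nt_{(j)}^{\varrho_j-\varrho_{j-1}}=CR^N\exp\Big(-\int_\delta^\infty r_N(S_t)\frac{dt}t\Big)\;.
\end{equation}
The constant does not depend on the conditioning.

We claim that, for small $\delta$, we have $r_N(S_t)\ge m$ whenever $\delta\le t\le R^{-N-2}$. Start from $S=S_t$. At a point of the cell, the forms of $S$ are bounded by $Rt$. As long as some $\sigma_k$ with $k\in[0,N)\setminus S$ is a linear combination of the forms of $S$, add $k$ to $S$. Such a step raises the rank by at most one, so it does not increase $r_N(S)$. It multiplies the bound on the forms by at most $CR$.

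At the end, the forms of $S$ are $O(R^{N+1}t)=o(1)$ at our point. There are finitely many possible sets $S$, so for small $\delta$ the constant $1$ is not a linear combination of these forms. Hence $F_S\ne\emptyset$, and no $\sigma_k$ with $k\in[0,N)\setminus S$ vanishes identically on $F_S$. If $r_N(S)<m$, Lemma~\ref{l1}(i) gives $|S|\le L(m+1)$. Cutting $S$ at a gap of length $p$ beyond $\max T$, we obtain from Lemma~\ref{l1}(ii) a closed set $S'\supset T$ with $r(S')<m$. This contradiction proves the claim.

Thus (\ref{count}) is at most $CR^N(R^{N+2}\delta)^m$. Since $\epsilon$ is arbitrary, the bound follows. We used only the independence of the innovations, the boundedness of their densities, their moments, and $\E|\sigma_k|<\infty$. This gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l3}]
(i) Take $N=N_T$ and condition as in (\ref{dens}). We may assume $|e|\le R$. Let $g(e)$ be the gradient of $x_0$ with respect to $y'$. If $g(e)=0$, then $x_0$ is constant on the nonempty affine subspace $\{y_k=e_k\sigma_k,\ k\in T\}$ of $\R^N$, and so $T$ forces a value. Hence the polynomial map $g$ has no real zero. A continuous semialgebraic function on a Euclidean space has at most polynomial growth \cite[Proposition 2.6.2]{BCR}. Applied to $1/|g|$, this gives $|g(e)|\ge R^{-C}$.

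By [H1], a derivative of order $j$ of $\bar q$ is $O(|s|^{-1-j}(1+|y/s|)^{-2})$. The amplitude $W\chi(x_0)\prod_{k\in T^c}\bar q(y_k,\sigma_k)$ is therefore smooth in $y'$, with derivatives of order $j$ bounded by
$$
C_j(R^C/\Delta)^j\prod_{k\in T^c}|\sigma_k|^{-1}(1+|y_k/\sigma_k|)^{-2}\;.
$$
The product has integral $2^{|T^c|}$, as one sees by integrating the $y_k$ in increasing order of $k$. Integrating by parts $j$ times in the direction $g(e)$ gives the bound $C_j(R^C/(u\Delta))^j$, uniformly in the conditioning. Since $u\Delta\ge u^\epsilon$, the result follows.

(ii) Use (\ref{tree}) with $M=L(m+1)$ and $w_{k,T}=\psi(\sigma_k/\delta)$, where $\delta=u^{-1+\epsilon}$ and $\epsilon$ is small enough that $\delta$ is below the scale of $W$. There are three kinds of terms.
\begin{itemize}
\item If $|T|=M$, or if $T$ forces a point of $\supp\chi$, every closed $S\supset T$ has $r(S)\ge m$. By Lemma~\ref{l2}, the term is at most $\|W\|_\infty\delta^{m-o(1)}$.
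\item If $T$ forces $v'\notin\supp\chi$, then (\ref{prod}) gives $|X_0-v'|\le CR\delta$ on the support of the term, unless an innovation indexed by $T$ exceeds $R$ in absolute value. The term is negligible.
\item The remaining terms are negligible by (i).
\end{itemize}
We conclude by taking $m\epsilon<\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l4}]
Take $N=N_T$ and $r=r(T)$, and condition as in (\ref{dens}).

\smallskip\noindent{\bf Change of variables.} Let $z=z(y')$ be the value that $(\sigma_k)_{k\in T}$ would take if the $y_k$ with $k\in T$ were zero. This is an affine function whose linear part has rank $r$. The equations of $F_T\neq\emptyset$ do not involve $\omega$, so $Z_\omega=\{y':z=0\}$ is nonempty for every $\omega$. Hence the range of $z$ is a fixed linear space $V$ of dimension $r$. Fix a linear right inverse $\iota$ of the linear part, and write $y'=w+\iota z$ with $w\in Z_\omega$. Normalize Lebesgue measure on $Z_\omega$ so that $dy'=dw\,dz$. It is a point mass if $Z_\omega$ is a point.

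The triangular relations $\sigma_k=z_k+\sum_{l\in T}\beta_{l-k}e_l\sigma_l$ give $(\sigma_k)_{k\in T}=H_ez$. The matrix $H_e$ is polynomial in $e$, and $|z|\le C(1+|e|)|H_ez|$. By (\ref{prod}), $X_0-v=\ell_e(z)$, where $\ell_e$ is a linear form on $V$, polynomial in $e$ and independent of $\omega$. Put
$$
\Gamma_e(z)=\prod_{k\in T}\theta\big((H_ez)_k/\delta_k\big)\;,\qquad\Theta(e,z,w)=\Psi\prod_{k\in T^c}\bar q(y_k,\sigma_k)\;,
$$
and $q_T(e)=\prod_{k\in T}q(e_k)$. For $|e|\le R$ we have $\Gamma_e(z)\le\exp(-|z|^2/(CR\delta)^2)$. Up to a negligible term, the quantity to be estimated is thus
\begin{equation}\label{osc}
\E\int_{|e|\le R}\int_{|z|\le R^2\delta}\int_{Z_\omega}e^{iu\ell_e(z)}\,\Gamma_e(z)\,\Theta(e,z,w)\,dw\,dz\ q_T(e)\,de\;,
\end{equation}
where the expectation is over $\omega$. We have dropped $\chi$ because $\ell_e(z)=o(1)$ on this domain.

\smallskip\noindent{\bf Freezing the amplitude.} On the domain of (\ref{osc}), the points of $\R^N$ with parameters $(e,z,w)$ and $(e,0,w)$ are at distance at most $R^C\delta=o(\Delta)$. Let
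$$
q_1(t)=q(t)+(1+|t|)|q'(t)|\;,\qquad\tilde q(t)=\sup\{q_1(t'):|t'|\ge|t|/2-1\}\;.
$$
The function $\tilde q$ is bounded and rapidly decreasing. View $\Theta$ as a function on $\R^N$. On its support, $|\sigma_k|\ge\Delta$ for $k\in T^c$, and
$$
\Theta+\Delta|\nabla\Theta|\le C\prod_{k\in T^c}|\sigma_k|^{-1}q_1(y_k/\sigma_k)\;.
$$
A move of size $o(\Delta)$ from such a point multiplies $\sigma_k$ by $1+o(1)$ and changes $t=y_k/\sigma_k$ into $t(1+o(1))+o(1)$. By the mean value theorem,
\begin{equation}\label{freeze}
|\Theta(e,z,w)-\Theta(e,0,w)|\le R^C\frac\delta\Delta\,\tilde\Theta\;,\qquad\Theta(e,0,w)\le C\tilde\Theta\;,
\end{equation}
where $\tilde\Theta=\prod_{k\in T^c}|\sigma_k|^{-1}\tilde q(y_k/\sigma_k)$ is evaluated at $(e,z,w)$.

Up to a constant, $\tilde\Theta$ is the density (\ref{dens}) under the law $\tilde\PP$ for which the innovations indexed by $T^c$ have a density proportional to $\tilde q$. Replacing $\Theta(e,z,w)$ by $\Theta(e,0,w)$ in (\ref{osc}) thus costs at most
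$$
R^C\frac\delta\Delta\ \tilde\PP\Big(\max_{k\in T}|\sigma_k|\le R^C\delta\Big)\le u^{o(1)}\frac{\delta^{\kappa+1}}\Delta\;.
$$
Here Lemma~\ref{l2} applies with $m=\kappa$, because every superset of $T$ forces $v$.

When $z=0$, the $y_k$ with $k\in T$ vanish whatever $e$ is. So $D=\E\int_{Z_\omega}\Theta(e,0,w)\,dw\ge0$ does not depend on $e$. Integrating the second bound of (\ref{freeze}) gives $D\le C\delta^{-r}$. We may then extend the integral in $z$ to $V$ at negligible cost, which leaves
$$
\mathcal M_u=D\int_{|e|\le R}\Big(\int_Ve^{iu\ell_e(z)}\Gamma_e(z)\,dz\Big)q_T(e)\,de\;.
$$
The inner integral is the Fourier transform of a centered Gaussian function, so it is positive.

\smallskip\noindent{\bf Lower bound.} Let $T$ be closed and $k\in T^c$. The values of $(x_N,\dots,x_{N+p-1})$ for which $\sigma_k$ vanishes identically on the corresponding slice of $F_T$ lie in a proper affine subspace. They have probability zero. As $q>0$, it follows that $D>0$ when $\Delta$ is a small enough constant, and $D$ does not then depend on $u$.

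For $e$ in a compact set, the inner integral is at least $c\delta^r$ when $\|\ell_e\|\le C/(u\delta)$. It suffices to show that $\{e:\ell_e=0\}$ contains a submanifold of $\R^T$ of codimension at most $r$. Indeed, the $(u\delta)^{-1}$-neighbourhood of a compact piece of it has volume at least $c(u\delta)^{-r}$, whence $\mathcal M_u\ge cu^{-r}$.

For $S\subset T$, let $\mathcal B_S$ be the affine space of pairs $(J,G)\in\R^S\times\R^S$ such that
$$
x_0-v=\sum_{k\in S}(J_ky_k-G_k\sigma_k)\;.
$$
The space $\mathcal B_T$ contains the pair given by (\ref{force}) and has dimension $2|T|-\operatorname{codim}F_T=|T|-r$. Start from $S=T$. As long as some $J_k$ vanishes identically on $\mathcal B_S$, remove $k$ from $S$. This adds the single equation $G_k=0$, which the pair given by (\ref{force}) satisfies. So $\mathcal B_S$ stays nonempty and $|S|-\dim\mathcal B_S\le r$.

At the end, all the $J_k$ with $k\in S$ are nonzero on a nonempty open subset of $\mathcal B_S$. There the map $(J,G)\mapsto(e_k)_{k\in S}=(G_k/J_k)_{k\in S}$ is an immersion. Indeed it has a polynomial left inverse, found by comparing the coefficients of the $x_k$, $k\in S$, in increasing order. On the product of its image with $\R^{T\setminus S}$ we have $\ell_e=0$. This gives the required submanifold.
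\end{proof}

\subsection*{Proof of the theorems}

\begin{proof}[Proof of Theorem~\ref{th1}]
A set that forces a value contains $0$, since only $y_0$ involves $x_0$. So $\kappa\ge1$. If $\kappa(v)\le m$, Lemma~\ref{l1} shows that $v$ is forced by a closed set $T$ with $|T|\le L(m+1)$ whose consecutive elements differ by at most $p$. There are finitely many such sets containing $0$. Each forces at most one value, namely the value of $x_0$ on $F_T$. Hence $\{\kappa\le m\}$ is finite.

Lemma~\ref{l3}(ii) with $W=\chi=1$ gives
\begin{equation}\label{glob}
|\E e^{iuX_0}|\le|u|^{-m+o(1)}\qquad\text{for every integer }1\le m\le\kappa_*\;.
\end{equation}
So $X_0$ has a density in $\mathbb L^2$. Next let $\rho+1<m\le\kappa(v)$. Choose $\chi$ equal to $1$ near $v$, with $\kappa\ge m$ on its support. The same lemma shows that $|u|^\rho\,\widehat{\chi f}(u)$ is integrable. This proves (i), and the choice $m=\kappa(v)$ gives the upper bound in (\ref{main}).

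\smallskip\noindent{\bf Lower bound in (\ref{main}).} Write $\kappa$ for $\kappa(v)$. Take the support of $\chi$ so small that its other points $v'$ satisfy $\kappa(v')\ge\kappa+1$. Let $\epsilon_0=1/(2\kappa+2)$ and $\delta_0=u^{-1+\epsilon_0}$, so that $\delta_0^{\kappa+1}=u^{-\kappa-1/2}$. Let $W_0$ be the weight in the second part of Lemma~\ref{l4}, built with $\delta=\delta_0$ on a set that attains $\kappa(v)$. It has scale $\delta_0$, takes values in $[0,1]$, and satisfies $\re I(W_0)\ge cu^{-\kappa}$. It remains to prove that
\begin{equation}\label{rest}
\re I(1-W_0)\ge-o(u^{-\kappa})\;.
\end{equation}

We use (\ref{tree}) with cutoffs chosen by bisection, so that in each outcome the small and the large indices have well separated scales. Let $M=L(\kappa+2)$, $d=pM$, and
$$
n_T=\sum_{l\in T}2^{d-1-l}\;,\qquad n_{k,T}=2^{d-1-k}+\sum_{l\in T,\ l<k}2^{d-1-l}\;.
$$
Then $n_{k,T}\le n_T$ for $k\in T$, and $n_T+1\le n_{k,T}<2^d$ for $k\in T^\circ$. Put
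$$
\Lambda=4\kappa+4\;,\qquad\epsilon(n)=\epsilon_0\Lambda^{n-2^d}\;,\qquad w_{k,T}=\theta\big(u^{1-\epsilon(n_{k,T})}\sigma_k\big)\;.
$$
Multiplying (\ref{tree}) by $1-W_0$ gives $1-W_0=\sum_TW_T$. Each $W_T$ is a weight of scale $u^{-1+\epsilon(0)}$, and it is negligible outside the event $\max_{k\in T}|\sigma_k|\le R\delta_0$.

Suppose that $|T|=M$, or that $F_T=\emptyset$, or that $T$ forces a point of $\supp\chi$ other than $v$. Then Lemma~\ref{l2} applies with $m=\kappa+1$ and gives $|I(W_T)|\le u^{-\kappa-1/2+o(1)}$. If $T$ forces a point outside $\supp\chi$, then $I(W_T)$ is negligible by (\ref{prod}).

For the other outcomes, let $\epsilon=\epsilon(n_T)$, $\delta=u^{-1+\epsilon}$, $\Delta=u^{-1+\Lambda\epsilon/2}\le\delta_0$, and
$$
W_T'=W_T\prod_{k\in T^c}\big(1-\psi(\sigma_k/\Delta)\big)\;.
$$
For $k\in T^c$ we have $\epsilon(n_{k,T})\ge\Lambda\epsilon$, so $1-w_{k,T}\le4u^{-\Lambda\epsilon}$ when $|\sigma_k|\le2\Delta$. Hence $\|W_T-W_T'\|_\infty\le4u^{-\Lambda\epsilon}$, and $I(W_T-W_T')=o(u^{-\kappa})$ by Lemma~\ref{l3}(ii). If $T$ forces no value, $I(W_T')$ is negligible by Lemma~\ref{l3}(i). Otherwise $T$ forces $v$, and
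$$
\Psi=(1-W_0)\prod_{k\in T^c}(1-w_{k,T})\big(1-\psi(\sigma_k/\Delta)\big)
$$
is a nonnegative $T$-weight of scale $\Delta$. By Lemma~\ref{l4}, $I(W_T')$ is nonnegative up to an error
$$
u^{o(1)}\delta^{\kappa+1}/\Delta=u^{-\kappa-(\kappa+1)\epsilon+o(1)}\;.
$$
This proves (\ref{rest}), and hence (\ref{main}).

\smallskip\noindent{\bf Proof of (ii).} Let $\phi\neq0$ be an even Schwartz function with $\hat\phi\ge0$, and let $\phi_h=h^{-1}\phi(\cdot/h)$. Up to a term smaller than every power of $h$,
$$
\phi_h*f(v)=\frac1\pi\int_0^\infty\hat\phi(hu)\,\re\E\big[\chi(X_0)e^{iu(X_0-v)}\big]\,du\;.
$$
If $\kappa=1$ and $\phi$ is Gaussian, (\ref{main}) gives $\phi_h*f(v)\ge c\log(1/h)$ for small $h$. So $f$ is unbounded near $v$. For any finite $\kappa$, if $\hat\phi$ has compact support not containing $0$, then (\ref{main}) gives, for small $h$,
\begin{equation}\label{test}
\phi_h*f(v)\ge ch^{\kappa(v)-1}\;.
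\end{equation}
All the moments of this $\phi$ vanish. If $\kappa\geq2$ and $f$ were $\kappa-1$ times differentiable at $v$, Taylor's formula would give $\phi_h*f(v)=o(h^{\kappa-1})$, contradicting (\ref{test}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
Put $d_0=1$, $d_{2j-1}=a_j$ and $d_{2j}=-b_j$ for $1\le j\le p$, and let the other $d_j$ be zero. Call $y_k$ row $2k$ and $\sigma_k$ row $2k+1$. The coefficient of $x_l$ in row $i$ is $d_{2l-i}$. This is a Hurwitz matrix (see \cite{Ke} for its minors), and we need only the following fact. A minor with rows $i_1<\dots<i_n$ and columns $l_1<\dots<l_n$ such that
\begin{equation}\label{band}
0\le2l_j-i_j\le2p\quad\text{for all }j
\end{equation}
is a nonzero polynomial in the coefficients. Indeed, substitute $d_j=t^{j^2}$ for $0\le j\le2p$. By the rearrangement inequality, the diagonal gives the only term of lowest degree in $t$. So almost everywhere all these minors are nonzero.

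Next we show that almost everywhere $r(T)=|T|$ for all $T$ with $F_T\ne\emptyset$. A dependence between the rows of $T$ is a pair of polynomials $J,G$, with exponents in $T$, such that $(1-B)J=AG$ and $G\neq0$. For such a pair,
$$
\sum_{k\in T}(J_ky_k-G_k\sigma_k)=-G(1)\Big(a+\frac{bA(1)}{1-B(1)}\Big)\;.
$$
If $F_T\neq\emptyset$, every dependence thus has $G(1)=0$. The scaling $(a_j,b_j)\mapsto(s^ja_j,s^jb_j)$, $s>0$, turns a dependence into $(J(sz),G(sz))$, and $G(s)=0$ for only finitely many $s$. So the exceptional coefficients for $T$ meet each orbit of the scaling in a finite set. By Fubini's theorem they form a null set.

Let $T=\{k_0<\dots<k_{n-1}\}$ with $n\le p$ and $T\ne[0,p)$. Put $l_j=\max(2j+1,k_j+j)$. Then $l_0\ge1$, $l_{j+1}\ge l_j+2$ and $0\le l_j-k_j\le p-1$. The minor that gives columns $l_j,l_j+1$ to rows $2k_j,2k_j+1$ satisfies (\ref{band}). So the rows of $T$ remain independent when column $0$ is deleted, and $T$ forces no value.

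Finally let $T=[0,p)$. The minor with rows and columns $[0,2p)$ satisfies (\ref{band}). Thus $F_T$ fixes $x_0,\dots,x_{2p-1}$ and leaves the other variables free. As $a_p\ne0$, the set $T$ is closed, and $r(T)=p$. There is a unique identity $x_0-v=\sum_{k<p}(J_ky_k-G_k\sigma_k)$. Its linear part is $(1-B)J-AG=1$, and its constant part gives $v=v_*$. By Cramer's rule, $J_k$ is a nonzero multiple of the minor obtained by deleting row $2k$ and column $0$. This minor also satisfies (\ref{band}). So $J_k\neq0$, and $T$ forces $v_*$ with $e_k^*=G_k/J_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th3}]
For (\ref{ex}) we have $\lambda\le23/25$ and $a(1-B(1))+bA(1)=2/25$. Let $\mu=(2+i)/5$ and $\alpha=\arg\mu=\arctan\frac12$. The number $e^{2i\alpha}=(3+4i)/5$ is not an algebraic integer, so $\alpha/\pi$ is irrational. With $w_k=x_k-1+ix_{k+1}$, we have
$$
y_k+5i\sigma_k=w_k-\mu w_{k+2}\;.
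$$
For $m\ge2$, consider $T_m=\{0\}\cup\{1,3,\dots,2m+1\}\cup\{2m+2\}$.

\smallskip\noindent{\bf The set $T_m$ is closed.} Put $\zeta=w_{2m+3}$. The equations of odd index say that $w_{2m+3-2j}=\mu^j\zeta$ for $1\le j\le m+1$. The two equations of index $2m+2$ determine $x_{2m+5}$ and impose $\re[(1+\mu)\zeta]=0$. Write $(1+\mu)\zeta=it$ with $t$ real. Then for $0\le n\le m$,
$$
25\,\sigma_{2m-2n}=4-\im[(1+\mu)w_{2m+3-2n}]=4-t\re\mu^n\;.
$$
The integers $c_n=\re(2+i)^n$ satisfy $c_0=1$, $c_1=2$ and $c_{n+1}=4c_n-5c_{n-1}$, so none is divisible by $5$. The numbers $\re\mu^n=c_n/5^n$ are therefore nonzero and distinct. The equation $\sigma_0=0$ gives $t=4/\re\mu^m$, and $y_0=0$ determines $x_0$.

Thus $F_{T_m}$ fixes $x_0,\dots,x_{2m+5}$, and $\sigma_2,\sigma_4,\dots,\sigma_{2m}$ do not vanish on it. For $k>2m+2$, the form $\sigma_k$ involves the free variable $x_{k+3}$. So $T_m$ is closed and $r(T_m)=m+3$.

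\smallskip\noindent{\bf The set $T_m$ forces $v_m$.} Define real numbers $g,\tau$ by $g(1+i)-1=5\tau(1-i)(2-i)^m$. Then $\tau\ne0$ and $g=(1+\tan m\alpha)/2$. Put $\gamma_k=0$ for $k\notin T_m$, and
\begin{gather*}
\gamma_0=1+ig\;,\quad\gamma_1=g+i(g-2)/5\;,\quad\gamma_{2m+1}=\tau(3+i)\;,\quad\gamma_{2m+2}=\tau(2-i)\;,\\
\gamma_{2m-1-2n}=5\tau(1-i)(2-i)^n\qquad(0\le n\le m-2)\;.
\end{gather*}
The numbers $\pi_k=\gamma_k-\mu\gamma_{k-2}$ are zero except for
\begin{align*}
(\pi_0,\dots,\pi_3)&=\Big(1+ig,\ \ g+i\tfrac{g-2}5,\ \ \tfrac{g-2}5-i\tfrac{1+2g}5,\ \ -\tfrac{1+2g}5\Big)\;,\\
(\pi_{2m+1},\dots,\pi_{2m+4})&=\tau\,(2i,\ \ 2-i,\ \ -1-i,\ \ -1)\;.
\end{align*}
Since $\re\pi_k=\im\pi_{k-1}$ for all $k\ge1$, the following sum telescopes:
$$
\sum_{k\in T_m}\re[\gamma_k(y_k+5i\sigma_k)]=\sum_k\re[\pi_kw_k]=x_0-\frac{2+4g}5=x_0-v_m\;.
$$
The coefficients $J_k=\re\gamma_k$, $k\in T_m$, are nonzero because $\alpha/\pi$ is irrational. So $T_m$ forces $v_m$. The points $v_m$ are dense in $\R$, and Theorem~\ref{th1}(ii) applies at each of them.

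\smallskip\noindent{\bf Nearby coefficients.} The determinant of the forms of $T_m$, the values of $\sigma_2,\sigma_4,\dots,\sigma_{2m}$ on $F_{T_m}$, and the $J_k$ are rational functions of the coefficients. They are nonzero at (\ref{ex}), hence almost everywhere. So for almost all nearby coefficients, each $T_m$ is closed and forces the value of $x_0$ on $F_{T_m}$.

Near (\ref{ex}), the equations $y_k=\sigma_k=0$ read $(x_k,x_{k+1})=\Phi(x_{k+2},x_{k+3})$, where $\Phi$ is affine with nonreal eigenvalues of modulus less than $1$. Their argument is a nonconstant analytic function of the coefficients, so it is almost everywhere an irrational multiple of $\pi$. Given the equations of odd index, those of index $2m+2$ confine $(x_{2m+3},x_{2m+4})$ to a line $\mathcal L$. Those of index $0$ confine $(x_3,x_4)$ to a line $\mathcal L'$ and express $x_0$ as an affine function on $\mathcal L'$. The two lines and this function do not depend on $m$.

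At (\ref{ex}), the line $\mathcal L'=\{\im[(1+\mu)w_3]=4\}$ avoids the fixed point of $\Phi$, and $x_0$ is not constant on it. Both properties persist nearby. The lines $\Phi^m(\mathcal L)$ have dense directions, and their distance to the fixed point tends to zero. So their intersections with $\mathcal L'$ are dense in $\mathcal L'$, and the forced values are dense in $\R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th4}]
(i) Take $\rho'>\rho$ smaller than $\kappa(x)-1$ and than the order of $K$. By Theorem~\ref{th1}, the bias at $x$ is $O(h^{\rho'})$. As $f$ is bounded near $x$, the Cauchy--Schwarz inequality and (\ref{coup}) give
$$
|\operatorname{cov}(K_h(x-X_0),K_h(x-X_t))|\le C\min(h^{-1},h^{-3}\lambda^{t/p})\;.
$$
The variance is thus $O(\log(1/h)/(nh))$. Take $h=n^{-1/(2\rho'+1)}$.

(ii) Choose $t_0>0$ such that $|\hat K(t)|\le1/2$ for $|t|\ge t_0$. In (\ref{test}), take $\hat\phi$ supported in $\{t_0\le|t|\le2t_0\}$. Let $\Xi$ be the Schwartz function with Fourier transform $\hat\phi/(1-\hat K)$. Then
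\begin{equation}\label{bias}
ch^{\kappa(v)-1}\le\phi_h*f(v)=\Xi_h*(f-K_h*f)(v)\;.
\end{equation}
The right side is at most $\|\Xi\|_1\sup_U|f-K_h*f|$, up to a term smaller than every power of $h$.

(iii) Apply the Cauchy--Schwarz inequality in (\ref{bias}) at a point where $\kappa(v)=\kappa_*$. In the other direction, use Plancherel's identity, (\ref{glob}) and $|1-\hat K(t)|\le C\min(1,|t|^{\kappa_*})$. As $h\to0$, we obtain
\begin{equation}\label{l2bias}
ch^{2\kappa_*-1}\le\int(f-K_h*f)^2\le h^{2\kappa_*-1-o(1)}\;.
\end{equation}
For $h$ bounded away from zero, this integral is bounded below, because the Fourier transform of $f$ does not have compact support.

Let $\bar K(s)=\int K(x)K(x-s)\,dx$. For $t\ge0$, put
$$
C_h(t)=\int\operatorname{cov}\big(K_h(x-X_0),K_h(x-X_t)\big)\,dx=\E\bar K_h(X_t-X_0)-\E\bar K_h(X_t^*-X_0)\;.
$$
By (\ref{coup}), $|C_h(t)|\le Ch^{-2}\lambda^{t/p}$. The last expectation equals $\int(K_h*f)^2=O(1)$. For $t\ge1$, conditioning on the past of $X_t$ and using Lemma~\ref{l2},
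$$
\PP(|X_t-X_0|\le Ch)\le\PP(|\sigma_0|\le h^{1/2})+O(h^{1/2})=O(h^{1/3})\;.
$$
Hence $\sum_{t\ge1}|C_h(t)|=O(h^{-2/3}\log(1/h))$, whereas $C_h(0)=h^{-1}\int K^2+O(1)$. The integrated variance is therefore equivalent to $(nh)^{-1}\int K^2$ as $h\to0$, uniformly in $n$. Adding (\ref{l2bias}) and minimizing in $h$ gives the result, with $h=n^{-1/(2\kappa_*)}$ attaining the exponent.
\end{proof}

\end{document}
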